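\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}

\title{Byzantine-Resilient Distributed Hypothesis Testing With Mutual Sensing: Finite-Time Optimality\\ on Every Time-Varying Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider mobile agents that must identify an unknown hypothesis while an adversary takes over any number of them, at times of its choosing. Their only defense is a noisy physical observation of each teammate they hear. We determine how fast each agent can learn, at every finite time $t$ and on every time-varying directed network. The answer is a minimum cut in a space--time graph whose weights are the log-likelihood ratios of the observations actually made. A single polynomial-time algorithm, which does not know the network, reaches this log-confidence up to an additive $O(\log t)$, simultaneously for all agents and all times. No algorithm with controlled error probability can guarantee more than $O(\log t)$ above it, even if it is designed for the given network and has unlimited communication and computation. The logarithmic gap is unavoidable. In our algorithm, agents share subspaces of a binary vector space in place of beliefs. One bit of evidence that a neighbor is good buys one random vector from that neighbor, and confidence is measured by dimension. We also obtain a necessary and sufficient condition for almost-sure learning, and we identify the compromised members of a team of $N$ agents with $2N$ subspaces per agent in place of $2^N$ hypotheses.
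\end{abstract}

\section{Introduction}
This paper concerns teams that must draw a conclusion from scattered observations while some of their members work against them. Our running example is that of Wu, Carr, Bharadwaj, Xu, and Topcu \cite{wu}. Unmanned aerial vehicles patrol an area, and an unknown subset of them has been compromised. A compromised (bad) vehicle flies differently from a good one, so a teammate within range obtains noisy evidence about its status. A bad vehicle also sends whatever messages it likes. Each good vehicle meets only some of its teammates, at irregular times, and depends on their reports for everything else.

The rules in \cite{wu} assume a bound $f$ on the number of bad neighbors. An agent that cannot decide alone must repeatedly hear from $2f+1$ agents that can. The guarantees are asymptotic and give no speed. In the running example, the rules also keep one belief for each of the $2^N$ possible sets of bad agents. The question behind this line of work remains: given the encounters that actually take place, how much can an agent know at time $t$, and can an efficient rule get there?

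The difficulty lies in combining second-hand evidence. A report is worth no more than the evidence that its bearer is good. Two reports should add up if they rest on independent evidence, but not if they passed through one doubtful intermediary. Moreover, a teammate that was good yesterday may have been captured since. Recording the route of every report resolves these issues, but the number of routes is exponential, and bad agents can invent more.

We represent the evidence against a hypothesis by a \emph{subspace} over $\mathbb{F}_2$. For each bit of direct evidence, an agent adds a fresh random vector to its subspace. For each bit of evidence that a neighbor is good, it adds a random vector from that neighbor's subspace. Evidence that arrives twice is linearly dependent and is counted once. Whatever a bad agent sends, it injects only as many dimensions as its observers were misled into granting. Independent honest evidence, on the other hand, accumulates up to the capacity of the network.

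\noindent{\bf Related work.} Without adversaries, consensus-based rules learn at a weighted average of the agents' Kullback--Leibler (KL) divergences \cite{lalitha,nedic}, and the minimum rule learns at least at the largest of them \cite{mitra}. Resilient versions need a bound on the number of faults and a redundancy condition \cite{su,mitra,wu}. Mallick and Chebolu \cite{mallick} find the exact asymptotic error exponent for a known, fixed, undirected network with at most $f$ static faults and ideal signatures. Their message sizes and computation are unrestricted. Temporal cuts characterize the reliable delivery of a message under at most $f$ faults \cite{maurer}.

Noisy observations of a neighbor's status are also known as trust observations \cite{yemini}. Akg\"un et al.\ \cite{akgun} use them to learn all identities almost surely in a fixed directed network whose good agents are strongly connected. Cavorsi et al.\ \cite{cavorsi} bound the identification time for robots that perform random walks. These are the closest models to ours. Neither work shows that its protocol is optimal among all protocols.

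Several of our ingredients are known in other settings. Flow-based trust metrics bound an attacker's influence by a cut \cite{levien,cheng}. Random linear network coding attains cut bounds for data transfer \cite{ahlswede,ho}, including in time-expanded networks \cite{hkm}. The resulting subspaces have been used to compute connectivity \cite{cheung} and to locate attackers \cite{jafari}. The proof of Lemma~\ref{lem:code} adapts Haeupler's projection analysis \cite{haeupler}. Our converse combines a change of measure with the classical argument in which faulty agents simulate another execution, as does that of \cite{mallick}. Our notion of validity is that of anytime-valid inference \cite{ramdas}. To our knowledge, the use of dimension as a calibrated measure of statistical evidence is new.

The paper makes three contributions. First, we give a polynomial-time algorithm whose confidence follows a space--time minimum cut on every network, against any number of adaptively compromised agents (Theorem~\ref{thm:main}). Second, we prove that no valid algorithm can beat it by more than a logarithmic term on the same observations, and that a logarithmic gap to the cut is necessary (Theorems~\ref{thm:converse} and~\ref{thm:gap}). Third, for a bad set fixed from the start, we characterize almost-sure learning and show that the analogous optimality is computationally out of reach unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorems~\ref{thm:as} and~\ref{thm:hard}).

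\section{Preliminaries and Modeling Framework}
The agents are $\cN=\{1,\dots,N\}$, and time proceeds in steps $t=1,2,\dots$. At step $t$, agent $i$ hears a set $\cN_{i,t}\subseteq\cN\setminus\{i\}$ of \emph{neighbors}, and it knows which of them sent each message. Let $\cE$ be a fixed set of ordered pairs that contains $(j,i)$ whenever $j\in\cN_{i,t}$. The agents know $N$ and an integer $n\ge N+|\cE|$. The choice $n=N^2$ always works. Logarithms are to base $2$.

\subsection{Hypotheses, Identities, and Observations}
The true hypothesis $\theta^*$ lies in a set $\Theta$ of size $m\ge2$. Agent $j$ has a \emph{compromise time} $\sigma_j\in\{1,2,\dots,\infty\}$. It is good at steps $t<\sigma_j$ and bad afterwards. At step $t$, a good agent $i$ makes two kinds of observations:
\begin{itemize}
\item a \emph{direct} observation $y_{i,t}$ with likelihood $l_{i,t}(\cdot|\theta^*)$;
\item for each $j\in\cN_{i,t}$, an \emph{identity} observation $y^j_{i,t}$ with likelihood $l^j_{i,t}(\cdot|1)$ if $j$ is good at step $t$, and $l^j_{i,t}(\cdot|0)$ otherwise.
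\end{itemize}
Any of these may be uninformative. Observation sets are finite and likelihoods are positive. All log-likelihood ratios are bounded in absolute value by a known integer $L\ge1$. Given the past, the observations of one step are independent.

We call the sequence of neighbor sets and likelihood functions the \emph{schedule}. In the running example it is determined by the trajectories. We assume no connectivity, periodicity, or bound on the time between encounters. Agent $i$ learns its own neighbors and likelihood functions as they occur.

\subsection{Attacks and Valid Algorithms}
Each step has four stages.
\begin{enumerate}
\item The schedule for this step and the newly compromised agents are determined.
\item The observations are drawn.
\item Good agents send messages computed from their states at the end of the previous step. Bad agents send arbitrary messages, possibly different ones to different receivers.
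\item Good agents update their states using fresh coins.
\end{enumerate}
The adversary knows $\theta^*$ and everything that has happened, including all past observations and coins. An \emph{attack} is its choice of compromise times and messages. In Section~\ref{sec:alg}, stage 1 may depend on the whole past, so trajectories may be planned online. From Section~\ref{sec:limits} on, the schedule and compromise times are fixed in advance.

The decay rate of a belief means little by itself, since squaring all beliefs doubles it. We therefore compare algorithms whose confidence is justified.

\begin{defi}[Valid algorithm]\label{def:valid}
An algorithm outputs \emph{plausibilities} $p_{i,t}(\theta)\in[0,1]$. It is \emph{valid} on a schedule if, for every $\theta^*$, every attack, every $i$, and every $\delta\in(0,1)$,
\[
P\big(p_{i,t}(\theta^*)\le\delta\text{ for some }t<\sigma_i\big)\le\delta .
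\]
\end{defi}

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $c$ with probability at most $1/c$. It shows that a Bayesian posterior from a uniform prior, multiplied by $m$ and truncated at $1$, is valid. Any sequential test that rejects the truth with probability at most $\delta$ also gives a valid algorithm: output $\delta$ for rejected hypotheses and $1$ for the others.

\subsection{Alibis and Evidence Flow}
Fix a false hypothesis $\theta\ne\theta^*$ and write
\[
\lambda_{k,s}:=\log\frac{l_{k,s}(y_{k,s}|\theta^*)}{l_{k,s}(y_{k,s}|\theta)},\qquad
\lambda^j_{k,s}:=\log\frac{l^j_{k,s}(y^j_{k,s}|1)}{l^j_{k,s}(y^j_{k,s}|0)},
\]
with $\lambda^j_{k,s}:=0$ if $j\notin\cN_{k,s}$. To reject $\theta$, an agent must exclude every explanation of the form ``$\theta$ is true, and each agent $j$ has been lying since step $T_j$.''

\begin{defi}[Alibi]\label{def:alibi}
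Let $t<\sigma_i$. An \emph{alibi} for $(i,t)$ is a vector $T\in\{1,\dots,t+1\}^N$ with $T_i=t+1$ and $T_j\le\sigma_j$ for all $j$. The evidence against it is
\begin{equation}\label{eq:Lambda}
\Lambda(T):=\sum_{k}\sum_{s<T_k}\lambda_{k,s}
+\sum_{(j,k)\in\cE}\ \sum_{T_j\le s<\min\{T_k,\sigma_j\}}\lambda^j_{k,s}.
\end{equation}
We set $\Lambda_{i,t}(\theta):=\min_T\Lambda(T)$.
\end{defi}

Let $D_{k,s}$ and $D^j_{k,s}$ be the means of $\lambda_{k,s}$ and of $\lambda^j_{k,s}$ for good $j$. These are KL divergences. Replacing each $\lambda$ by its $D$ in Definition~\ref{def:alibi} defines $\Phi(T)$ and $\Phi_{i,t}(\theta)$.

\begin{rem}\label{rem:flow}
Form a network with a source and a vertex $(k,s)$ for each $s\le t$ with $s<\sigma_k$. It has an arc of capacity $D_{k,s}$ from the source to $(k,s)$, an arc of capacity $D^j_{k,s}$ from $(j,s)$ to $(k,s)$, and an arc of infinite capacity from $(k,s)$ to $(k,s+1)$. The finite cuts between the source and $(i,t)$ are the alibis: $(k,s)$ lies on the source side when $s\ge T_k$. Such a cut has capacity $\Phi(T)$. By the max-flow min-cut theorem, $\Phi_{i,t}(\theta)$ is the maximum flow to $(i,t)$.
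\end{rem}

For a failure probability $\beta\in(0,1)$, our bounds use the gap
\begin{equation}\label{eq:Gamma}
\Gamma_t:=nL+10\,n\log\big(mNL(t+1)\big)+2\log(1/\beta).
\end{equation}

\section{Coded Distributed Hypothesis Testing Algorithm}\label{sec:alg}
As in \cite{mitra,wu}, agent $i$ keeps a local belief $b^l_{i,t}$. It starts uniform and is updated by Bayes' rule on the direct observations. The agent also keeps \emph{direct counters} and \emph{trust counters},
\begin{align}
C_{i,t}(\theta)&:=\Big\lfloor\max_{0\le s\le t}\log\frac{1}{m\,b^l_{i,s}(\theta)}\Big\rfloor,\label{eq:direct}\\
C^j_{i,t}&:=\Big\lfloor\max_{0\le s\le t}\ \sum_{v=1}^{s}\lambda^j_{i,v}\Big\rfloor.\label{eq:trust}
\end{align}
Each counter starts at $0$, never decreases, and grows by at most $L$ per step.

Choose a cap $R\in\{1,2,\dots,\infty\}$. Let $r_t:=\min\{R,NLt\}$ and $V_t:=\mathbb{F}_2^{r_t}$. Padding with zeros gives $V_0\subseteq V_1\subseteq\cdots$. For every $\theta$, agent $i$ keeps a subspace $U_{i,t}(\theta)\subseteq V_t$, with $U_{i,0}(\theta)=\{0\}$. Dimension is converted to plausibility by
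\[
\psi(d):=\min\{1,(2d+2)^n2^{-d}\},\qquad\psi(\infty):=0.
\]
Algorithm~\ref{alg} (CDHT) describes one step. All of its draws use independent coins.

\begin{algorithm}[t]
\caption{Coded Distributed Hypothesis Testing (CDHT), agent $i$, step $t$}\label{alg}
Broadcast a basis of $U_{i,t-1}(\theta)$ for each $\theta$\;
Update $b^l_{i,t}$ and the counters \eqref{eq:direct}, \eqref{eq:trust}\;
\For{$\theta\in\Theta$}{
Draw $C_{i,t}(\theta)-C_{i,t-1}(\theta)$ uniform vectors from $V_t$ (\emph{direct draws})\;
\For{$j\in\cN_{i,t}$}{
Let $W_j\subseteq V_{t-1}$ be the subspace sent by $j$ for $\theta$, or $\{0\}$ if the message is missing or malformed\;
Draw $C^j_{i,t}-C^j_{i,t-1}$ uniform vectors from $W_j$\;
}
Let $U_{i,t}(\theta)$ be the span of $U_{i,t-1}(\theta)$ and these draws\;
Set $p_{i,t}(\theta)=\psi(\dim U_{i,t}(\theta))$\;
}
Set the actual belief $b^a_{i,t}(\theta)=p_{i,t}(\theta)/\sum_{\theta'}p_{i,t}(\theta')$\;
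\end{algorithm}

A message has at most $mr_t^2$ bits. Apart from the likelihood updates, a step consists of Gaussian elimination and takes time polynomial in $m,N,L,r_t$.

The first lemma says that no attack can build a large subspace against the truth.

\begin{lem}\label{lem:sound}
There is a random variable $X$ such that $\dim U_{i,t}(\theta^*)\le X$ for all $i$ and $t<\sigma_i$, and $P(X\ge d)\le\psi(d)$ for every integer $d\ge0$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:sound}.
\end{proof}

Next fix $\theta\ne\theta^*$. For an alibi $T$, count the draws that cross it:
\begin{multline*}
K(T):=\sum_kC_{k,T_k-1}(\theta)\\
+\sum_{(j,k)\in\cE}\ \sum_{T_j<s<\min\{T_k,\sigma_j\}}\big(C^j_{k,s}-C^j_{k,s-1}\big).
\end{multline*}
Let $K_{i,t}$ be the minimum of $K(T)$ over the alibis for $(i,t)$. The second lemma says that dimension keeps up with this minimum, although no agent ever computes a cut.

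\begin{lem}\label{lem:code}
For all $i$, $t$, and $x\ge0$, the probability that $t<\sigma_i$ and $\dim U_{i,t}(\theta)<\min\{R,K_{i,t}-x\}$ is at most $2(t+1)^N2^{-x}$.
\end{lem}
\begin{proof}
We suppress $\theta$. Let $\mu$ be uniform in $V_t$ and independent of the execution. Given the execution, $\mu$ is orthogonal to $U_{i,t}$ under the standard bilinear form with probability $2^{-\dim U_{i,t}}$.

Let $u$ be the first step $s\le t$ with $\mu\not\perp V_s$, or $t+1$ if there is none. Then
\begin{equation}\label{eq:u}
P(u=s)\le2^{-r_{s-1}},\qquad P(r_{u-1}=R)\le2^{-R}.
\end{equation}
Let $T^\mu_k$ be the first step $s\le t$ at which either $k$ is bad or $\mu\not\perp U_{k,s}$, or $t+1$ if there is none. Consider the event
\[
H:=\{t<\sigma_i,\ \mu\perp U_{i,t},\ r_{u-1}<R\}.
\]
Subspaces only grow, so $T^\mu$ is an alibi for $(i,t)$ on $H$.

Fix $\mu$ and any $T\in\{1,\dots,t+1\}^N$ with $T_i=t+1$. Call a draw \emph{live} if a good agent $k$ makes it at a step $s<T_k$ from a subspace that is not orthogonal to $\mu$. Whether a draw is live is determined before it is made. Given the past, a live draw is orthogonal to $\mu$ with probability exactly $1/2$. Hence
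\[
Z_T:=\prod_{\text{live draws }v}2\cdot\mathbf{1}\{v\perp\mu\}
\]
is the last value of a martingale with boundedly many steps, and $E[Z_T\mid\mu]=1$.

Suppose that $H$ holds and $T^\mu=T$. Every live draw lies in some $U_{k,s}$ with $s<T_k$, so it is orthogonal to $\mu$. We check which of the draws counted by $K(T)$ are live.
\begin{itemize}
\item Consider a draw from $j$ at a step $s$ with $T_j<s<\min\{T_k,\sigma_j\}$. Agent $j$ is good at steps $T_j$ and $s$. Thus $W_j=U_{j,s-1}\supseteq U_{j,T_j}$ and $\mu\not\perp U_{j,T_j}$. The draw is live.
\item A direct draw at a step $s$ with $u\le s<T_k$ is live. There are at most $NL(u-1)=r_{u-1}$ direct draws before step $u$.
\end{itemize}
Therefore $Z_T\ge2^{K(T)-r_{u-1}}$, and in all cases
\[
\mathbf{1}_H\,2^{K_{i,t}}\le2^{r_{u-1}}\sum_TZ_T .
\]
There are $(t+1)^{N-1}$ vectors $T$, and $E[2^{r_{u-1}}]\le t+1$ by \eqref{eq:u}. Taking expectations and using the second part of \eqref{eq:u} gives
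\[
E\Big[\mathbf{1}\{t<\sigma_i\}\big(2^{-\dim U_{i,t}}-2^{-R}\big)2^{K_{i,t}}\Big]\le(t+1)^N.
\]
The integrand is nonnegative, and it is at least $2^{x-1}$ on the event in the lemma. Markov's inequality completes the proof.
\end{proof}

The third lemma relates the counters to the evidence.

\begin{lem}\label{lem:count}
Fix $t$ and $x\ge0$. With probability at least $1-(t+1)^{2n}2^{-x}$, for every $\theta\ne\theta^*$, every $i$ with $t<\sigma_i$, and every alibi $T$ for $(i,t)$,
\[
K(T)\ge\Lambda(T)-x-n(L+1)-N\log m .
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:count}.
\end{proof}

\begin{thm}\label{thm:main}
For every schedule and every attack, both possibly adaptive, and all $\delta,\beta\in(0,1)$, CDHT has the following properties.
\begin{enumerate}
\item With probability at least $1-\delta$, $p_{i,t}(\theta^*)>\delta$ for all $i$ and $t<\sigma_i$. In particular, CDHT is valid.
\item With probability at least $1-\beta$, for all $i$, all $t<\sigma_i$, and all $\theta\ne\theta^*$,
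\[
p_{i,t}(\theta)\le\max\big\{\psi(R),\,2^{\Gamma_t-\Lambda_{i,t}(\theta)}\big\}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
Let $d_\delta$ be the least $d$ with $\psi(d)\le\delta$. If part 1 fails, then $X\ge d_\delta$ in Lemma~\ref{lem:sound}, which has probability at most $\delta$.

For part 2, put $\beta_t:=\beta/(2t(t+1))$. Apply Lemma~\ref{lem:count} with $x=x_1$, and Lemma~\ref{lem:code} for each $i$ and $\theta$ with $x=x_2$, where
\[
x_1:=\log\frac{(t+1)^{2n}}{\beta_t},\qquad x_2:=\log\frac{2Nm(t+1)^N}{\beta_t}.
\]
The total failure probability is at most $\sum_t2\beta_t=\beta$. Suppose that no failure occurs, and let $d:=\dim U_{i,t}(\theta)$. If $d=R$, we are done. Otherwise
\[
d\ge\Lambda_{i,t}(\theta)-x_1-x_2-n(L+1)-N\log m .
\]
Put $\ell:=\log(mNL(t+1))\ge2$. Since $d\le NLt$, we have $-\log\psi(d)\ge d-n\ell$. Also,
\begin{align*}
x_1&\le2n\ell+2\ell+\log(1/\beta),\\
x_2+N\log m&\le n\ell+3\ell+\log(1/\beta).
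\end{align*}
The total loss is at most $nL+5n\ell+5\ell+2\log(1/\beta)\le\Gamma_t$.
\end{proof}

\begin{rem}
On the event in part 1, $p_{i,t}(\theta)/m\le b^a_{i,t}(\theta)\le p_{i,t}(\theta)/\delta$, so beliefs and plausibilities decay together. For a decision with error probability $\delta$, take $R=d_\delta=O(\log(1/\delta)+n\log(2n))$ and reject $\theta$ when its subspace reaches dimension $R$. Messages then have bounded size. On the event in part 2, rejection occurs no later than the first step with $\Lambda_{i,t}(\theta)\ge\log(1/\delta)+\Gamma_t$.
\end{rem}

\section{Limits on Every Learning Rule}\label{sec:limits}
We now compare CDHT with an arbitrary randomized algorithm, whose outputs we denote by $p'$. The competitor may be designed for the given schedule. Its messages, memory, and computation are unrestricted.

\begin{thm}\label{thm:converse}
Fix a schedule, $\theta^*$, and compromise times, and let the bad agents remain silent. For every algorithm that is valid on this schedule, with probability at least $1-\beta$,
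\[
-\log p'_{i,t}(\theta)\le\Lambda_{i,t}(\theta)+\Gamma_t
\]
for all $i$, all $t<\sigma_i$, and all $\theta\ne\theta^*$.
\end{thm}
\begin{proof}
Fix $i$, $t$, $\theta$, and an alibi $T$. The output $p':=p'_{i,t}(\theta)$ is a function of the coins and of the observations of each agent $k$ at steps $s<\min\{\sigma_k,t+1\}$. Let $P$ be their true joint law. Define another product law $Q$ as follows. The observations of $k$ at steps $s<T_k$ have the laws they would have under hypothesis $\theta$ and compromise times $T$. All remaining variables keep their laws under $P$.

The direct observations of $k$ change law at steps $s<T_k$. Its observations of $j$ change law exactly when $T_j\le s<\min\{T_k,\sigma_j\}$. Hence $dP/dQ=2^{\Lambda(T)}$.

The law $Q$ is realized by an attack in which $\theta$ is true. Agent $k$ is compromised at step $T_k$ if $T_k\le t$. It then continues to run the algorithm on counterfeit observations drawn from their laws under $P$, and it falls silent at step $\sigma_k$. Agent $i$ stays good. Validity therefore gives $Q(p'\le\delta)\le\delta$ for all $\delta>0$. For every integer $a$ and every $x\ge0$,
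\[
P\big(\lfloor\Lambda(T)\rfloor=a,\ p'\le2^{-a-x}\big)\le2^{a+1}2^{-a-x}=2^{1-x}.
\]
Since $|\Lambda(T)|\le nLt$, summing over $a$ yields
\begin{equation}\label{eq:single}
P\big(-\log p'\ge\Lambda(T)+x\big)\le4nL(t+1)2^{-x}.
\end{equation}
The law $P$ does not depend on $T$, so we may take a union bound with $x=\Gamma_t$ over all $t,i,\theta,T$. It gives a failure probability of at most
\begin{equation}\label{eq:union}
\sum_{t\ge1}4nLNm(t+1)^N2^{-\Gamma_t}\le\sum_{t\ge1}\frac{\beta}{t(t+1)}=\beta .
\end{equation}
Here we used $4nLNm(t+1)^{N+2}\le2^{nL}(mNL(t+1))^{N+3}$ and $N+3\le10n$.
\end{proof}

Together, Theorems~\ref{thm:main} and~\ref{thm:converse} give our main conclusion.

\begin{cor}\label{cor:universal}
Fix any schedule and compromise times. Run CDHT with $R=\infty$ against arbitrary messages from the bad agents. On the same observations, run any valid algorithm against silent bad agents. With probability at least $1-2\beta$,
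\[
-\log p_{i,t}(\theta)\ \ge\ -\log p'_{i,t}(\theta)-2\Gamma_t
\]
for all $i$, all $t<\sigma_i$, and all $\theta\ne\theta^*$.
\end{cor}

For a fixed team the gap is $O(\log t)$. When evidence arrives at a steady rate, this is far below the order-$\sqrt t$ fluctuations of the evidence itself. To first order, the optimum is the maximum flow of Remark~\ref{rem:flow}.

\begin{cor}\label{cor:flow}
Fix $\epsilon\in(0,1]$. With probability at least $1-\beta$, for all $i$, $t<\sigma_i$, and $\theta\ne\theta^*$,
\[
|\Lambda_{i,t}(\theta)-\Phi_{i,t}(\theta)|\le\epsilon\,\Phi_{i,t}(\theta)+10L\Gamma_t/\epsilon .
\]
In particular, suppose $\sigma_i=\infty$ and $\Phi_{i,t}(\theta)/\log t\to\infty$. Then the ratio of log-confidence $-\log p_{i,t}(\theta)$ to $\Phi_{i,t}(\theta)$ almost surely has lower limit at least $1$ for CDHT with $R=\infty$. For every valid algorithm facing silent bad agents, it almost surely has upper limit at most $1$.
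\end{cor}
\begin{proof}
See Appendix~\ref{app:flow}.
\end{proof}

The next theorem shows that the gap in Theorem~\ref{thm:main} cannot be removed.

\begin{thm}\label{thm:gap}
For every $N\ge3$ there is a schedule with $m=L=2$ and $n=2N-1$ that has the following property. For every valid algorithm, every $\epsilon\in(0,1)$, and all large $t$, there is an attack that leaves agent $1$ good and gives
\[
-\log p'_{1,t}(\theta)\le\Lambda_{1,t}(\theta)-(N-2-\epsilon)\log t
\]
for the false hypothesis $\theta$ with probability at least $1/2$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

Thus, over networks with $n=O(N)$, the best possible gap as $t\to\infty$ has order exactly $N\log t$, and CDHT attains it.

\section{Learning With a Fixed Set of Bad Agents}
In \cite{wu}, the bad agents are bad from the start. Call an attack \emph{static} if all $\sigma_j\in\{1,\infty\}$, and let $G$ be the set of good agents. Call $k$ a \emph{source agent} for $\theta$ if $\sum_sD_{k,s}=\infty$. Call a link $(j,k)$ \emph{persistent} if $\sum_sD^j_{k,s}=\infty$. On a finite grid, these conditions say that an informative observation occurs infinitely often. The following theorem applies however rare such observations are.

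\begin{thm}\label{thm:as}
Fix $\theta^*$, $G$, and $i\in G$. Consider this condition: for every $\theta\ne\theta^*$, some path of persistent links within $G$, possibly of length zero, leads from a source agent for $\theta$ to $i$.
\begin{enumerate}
\item If the condition holds, CDHT with $R=\infty$ gives $b^a_{i,t}(\theta^*)\to1$ almost surely, whatever the bad agents send. In any case, $\inf_tb^a_{i,t}(\theta^*)>0$ almost surely.
\item Suppose that the condition fails. Take any algorithm in which, for every true hypothesis and static attack, a good agent's belief in the truth tends to $0$ with probability zero. If the bad agents are silent, then its belief $b^a_{i,t}(\theta^*)$ tends to $1$ with probability zero.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:as}.
\end{proof}

With mutual sensing, one chain of good agents therefore replaces the $2f+1$ source neighbors required in \cite{wu}. For identities in a fixed network, a sufficient condition of this kind appears in \cite{akgun}.

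Call an algorithm \emph{statically valid} if it satisfies Definition~\ref{def:valid} for static attacks. On periodic patrols, this weaker requirement gains nothing in rate.

\begin{rem}\label{rem:periodic}
Let the schedule be periodic and the attack static. Write $\bar D$ for averages over a period. For $i\in A\subseteq G$, put $c(A):=\sum_{k\in A}(\bar D_k+\sum_{j\in G\setminus A}\bar D^j_k)$. Each inner sum in \eqref{eq:Lambda} runs over an interval, so
\[
\Phi(T)=\sum_{s=1}^tc(\{k:s<T_k\})+O(1)
\]
uniformly in $T$. Hence $\Phi_{i,t}(\theta)=t\min_Ac(A)+O(1)$, and an alibi with entries in $\{1,t+1\}$ attains this value up to $O(1)$. For such an alibi, \eqref{eq:single} uses only static validity.
\end{rem}

On irregular schedules, a statically valid algorithm can gain by relying on old identity observations. However, no efficient algorithm can exploit them fully.

\begin{thm}\label{thm:hard}
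Let $m=2$ and $L=1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm has all three of the following properties.
\begin{enumerate}
\item It is statically valid on every schedule.
\item It runs through step $t$ in time polynomial in $N$ and $t$.
\item For every schedule, every competitor that is statically valid on it, and all $i$, $t$, and $\theta\ne\theta^*$, it satisfies $-\log p_{i,t}(\theta)\ge-\log p'_{i,t}(\theta)-N^{O(1)}\log(t+1)$ with probability at least $0.9$ when all agents are good.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

\section{Case Study}
We return to the running example. The results in this section are analytical.

\subsection{Identifying the Bad Agents}
Suppose that agent $k$ is either good throughout or bad from the start. To classify it, run CDHT on the team $\cN\setminus\{k\}$ with $\Theta=\{0,1\}$, using the observations of $k$ as the direct observations. Doing this for every $k$ takes at most $2N$ subspaces per agent.

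\begin{cor}\label{cor:id}
Theorem~\ref{thm:main} holds for this test. If $k$ is good, Theorem~\ref{thm:converse} also holds, even for competitors that use the messages of $k$. If $k$ is bad, then for every alibi $T$, including one that minimizes $\Phi(T)$, there is an attack under which such competitors satisfy \eqref{eq:single}.
\end{cor}
\begin{proof}
The test ignores the messages of $k$, so Theorem~\ref{thm:main} applies directly. In the proof of Theorem~\ref{thm:converse}, let $k$ run the competitor on observations that have the same law under $P$ and $Q$. If $k$ is good, use their true law, so that under $Q$ it is a bad agent using counterfeits. If $k$ is bad, use their law under the alibi, so that under $Q$ it is good. In both cases $dP/dQ$ is unchanged. In the first case, $P$ also does not depend on $T$.
\end{proof}

\subsection{A Scout, Couriers, and a Base}
Let all agents be good, and let every link provide identity evidence $w$ per step. A scout collects direct evidence $gw$ per step, and nobody else collects any. A base hears $g$ couriers. We compare two networks.
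\begin{itemize}
\item In the first, every courier hears the scout.
\item In the second, every courier hears only one common intermediary, who hears the scout.
\end{itemize}
By Remark~\ref{rem:periodic}, each courier learns at rate $w$ in both networks. The optimal rate at the base is $gw$ in the first and $w$ in the second. Adding the couriers' log-confidences is therefore invalid in the second network. Taking the largest of them, as a minimum rule on beliefs does, loses a factor of $g$ in the first. CDHT is optimal in both without knowing which it faces. In the second network, the couriers' subspaces all lie in that of the intermediary, so they cannot add up.

\section{Conclusion}
For agents that sense the teammates they hear, we have determined the optimal confidence of each agent at each time on every time-varying network, up to a logarithmic term that cannot be removed. One polynomial-time algorithm attains it against any number of Byzantine agents.

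The optimality claim has a definite scope. It is relative to algorithms that assume no bound on the number of bad agents, and a known bound can permit faster learning. It also assumes bounded likelihood ratios and that a relay is sensed only when it can be heard. The sensor model simulated in \cite{wu} has zero likelihoods and informative absences, which the converse does not cover. Two questions remain open. One is whether the factor $n$ in $\Gamma_t$ can be reduced to $N$ on dense networks. The other is how to plan trajectories efficiently, for which the flow $\Phi$ now provides the objective.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:sound}}\label{app:sound}
Consider the draws for $\theta^*$ made by agents while they are good. Call such a draw \emph{spurious} if it is direct or if its sender is bad at that step. Every other draw lies in an earlier subspace of a good agent. By induction on time, all $U_{i,t}(\theta^*)$ with $t<\sigma_i$ lie in the span of the spurious draws. Let $X$ be their number. Write $X=\sum_eX_e$, where $e$ ranges over the at most $n$ counters that cause them.

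We attach to each counter a positive martingale $M^e$ that starts at $1$ and is frozen when the counter's owner is compromised. We show that $X_e\ge x$ implies that $M^e$ reaches at least $2^{x-1}$. This is trivial for $x=0$, so let $x\ge1$ be an integer.

For the direct counter of $i$, take
\[
M^e_t=\frac1{m\,b^l_{i,t}(\theta^*)}=\frac1m\sum_{\theta'}\prod_{s\le t}\frac{l_{i,s}(y_{i,s}|\theta')}{l_{i,s}(y_{i,s}|\theta^*)}.
\]
The implication follows from \eqref{eq:direct}.

For the trust counter of $i$ for $j$, let $S_t:=\sum_{s\le t}\lambda^j_{i,s}$. Take $M^e_t=1$ for $t<\sigma_j$ and $M^e_t=2^{S_t-S_{\sigma_j-1}}$ afterwards. This is a martingale because the status of $j$ at each step is determined before the observations of that step. If the counter gains $x$ units from step $\sigma_j$ on, then at some step $s\ge\sigma_j$,
\[
S_s\ge C^j_{i,\sigma_j-1}+x>S_{\sigma_j-1}+x-1,
\]
as required.

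If $X\ge d$, there are nonnegative integers $x_e\le X_e$ with sum $d$. There are at most $(d+1)^n$ candidate vectors $(x_e)$. Fix one, and stop each $M^e$ when it is first at least $2^{x_e-1}$. Given the past, the one-step ratios of the stopped martingales depend on different observations. They are therefore independent with mean $1$, and the product of the stopped martingales is a martingale. If $X_e\ge x_e$ for all $e$, this product reaches $2^{d-n}$. By Ville's inequality, that has probability at most $2^{n-d}$. A union bound gives $P(X\ge d)\le(2d+2)^n2^{-d}$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}
Keeping only the term for $\theta^*$ in the Bayesian mixture gives $1/(m\,b^l_{k,s}(\theta))\ge m^{-1}2^{\sum_{v\le s}\lambda_{k,v}}$. Hence
\begin{equation}\label{eq:c1}
C_{k,T_k-1}(\theta)\ge\sum_{s<T_k}\lambda_{k,s}-\log m-1 .
\end{equation}

For a link $e=(j,k)$, let $\tilde\lambda^e_s$ equal $\lambda^j_{k,s}$ if both agents are good at step $s$, and $0$ otherwise. Given the past, the variables $2^{-\tilde\lambda^e_s}$ of one step are independent with mean $1$. Fix a family of possibly empty intervals $I_e\subseteq\{1,\dots,t\}$. By Markov's inequality,
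\begin{equation}\label{eq:c2}
\sum_{e\in\cE}\sum_{s\in I_e}\tilde\lambda^e_s\ge-x
\end{equation}
fails with probability at most $2^{-x}$. There are at most $(t+1)^{2n}$ families. Assume from now on that \eqref{eq:c2} holds for all of them.

Fix an alibi $T$ and a link $e=(j,k)$. Put $a:=T_j$ and $b:=\min\{T_k,\sigma_j\}-1$. If $b<a$, the link contributes to neither $K(T)$ nor $\Lambda(T)$, and we set $I_e:=\emptyset$. Otherwise both agents are good through step $b\le t$. Let $S_s:=\sum_{s'\le s}\lambda^j_{k,s'}$, let $v$ maximize $S_v$ over $0\le v\le a$, and set $I_e:=\{v+1,\dots,a\}$. The contribution of $e$ to $K(T)$ is
\begin{align*}
C^j_{k,b}-C^j_{k,a}&\ge S_b-S_v-1\\
&\ge\sum_{s=a}^{b}\lambda^j_{k,s}+\sum_{s\in I_e}\tilde\lambda^e_s-L-1,
\end{align*}
where we used $\lambda^j_{k,a}\le L$. Summing over links, adding \eqref{eq:c1} over agents, and applying \eqref{eq:c2} proves the lemma. \hfill$\square$

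\subsection{Proof of Corollary~\ref{cor:flow}}\label{app:flow}
Each term $\lambda$ of \eqref{eq:Lambda} satisfies $E[2^{-\lambda}]=1$ and $|\lambda|\le L$. Let $D$ be its mean and put $z=\lambda\ln2$. The elementary inequality $e^{-z}-1+z\ge z^2/(2+\max\{z,0\})$ gives $E[z]\ge E[z^2]/(2+L\ln2)$. Thus
\begin{equation}\label{eq:var}
E[\lambda^2]\le(L+2/\ln2)D\le4LD .
\end{equation}
The terms of $\Lambda(T)$ are independent, lie within $2L$ of their means, and have total variance at most $4L\Phi(T)$. Put $a:=\epsilon\Phi(T)+10L\Gamma_t/\epsilon$. By Bernstein's inequality, the probability that $|\Lambda(T)-\Phi(T)|\ge a$ is at most
\[
2\exp\Big(\frac{-a^2}{8L\Phi(T)+4La/3}\Big)\le2\exp\Big(\frac{-\epsilon a}{10L}\Big)\le2\cdot2^{-\Gamma_t}.
\]
By \eqref{eq:union}, with probability at least $1-\beta$ this happens for no $t,i,\theta,T$. Minimizing over $T$ proves the first claim. The limits follow from Theorems~\ref{thm:main} and~\ref{thm:converse} by letting $t\to\infty$ and then $\epsilon,\beta\to0$. \hfill$\square$

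\subsection{Proof of Theorem~\ref{thm:gap}}\label{app:gap}
Agent $1$ hears agents $2,\dots,N$ at every step, and there are no other links. Its direct observations are uninformative. Each identity observation is a bit that is correct with probability $2/3$. Each direct observation of an agent $j\ge2$ is a bit that is correct with probability $4/5$. The two divergences are $1/3$ and $6/5$.

Let $h:=\lceil t^{\epsilon/(2N)}\rceil$. Let $\Sigma$ be the set of vectors $\sigma=(\sigma_2,\dots,\sigma_N)$ in which each $\sigma_j-1$ is a multiple of $h$ in $[0,t]$. Then $|\Sigma|\ge(t/h)^{N-1}=\Omega(t^{N-1-\epsilon/2})$, with constants depending on $N$.

Under $P_\sigma$, the truth is $\theta^*$, the compromise times are $\sigma$, and the bad agents keep running the algorithm on observations with law $l(\cdot|\theta^*)$. Under $Q$, the truth is $\theta$, and agents $2,\dots,N$ are bad from the start and behave in the same way. Through step $t$,
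\[
dP_\sigma/dQ=2^{S_\sigma},\qquad S_\sigma:=\sum_{j\ge2}\sum_{s<\sigma_j}\lambda^j_{1,s}\le Nt .
\]
For every alibi, $\Lambda(T)-S_\sigma=\sum_{j\ge2}\sum_{s<T_j}(\lambda_{j,s}-\lambda^j_{1,s})$. Each inner sum is a value of a random walk with positive drift, whose infimum is almost surely finite. So there is a constant $c\ge0$, depending only on $N$, with $P_\sigma(\Lambda_{1,t}(\theta)\ge S_\sigma-c)\ge0.9$.

Let $B_\sigma$ be the event that, for each $j$ and each complete block of $h$ steps, a strict majority of the observations of $j$ agrees with its status under $\sigma$. These events are disjoint. By Hoeffding's inequality, $P_\sigma(B_\sigma)\ge0.9$ for all $\sigma$ once $t$ is large.

Put $\gamma:=(N-2-\epsilon)\log t\ge0$ and $Y:=\min\{1/p'_{1,t}(\theta),2^{Nt}\}$. Validity gives $Q(Y\ge y)\le1/y$, so $E_Q[Y]\le1+Nt$. Suppose that the theorem's inequality has probability less than $1/2$ under every $P_\sigma$. Then the event $B'_\sigma:=B_\sigma\cap\{2^{S_\sigma}\le2^{c+\gamma}Y\}$ has $P_\sigma$-probability at least $0.3$. Therefore
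\[
0.3\,|\Sigma|\le\sum_\sigma E_Q\big[2^{S_\sigma}\mathbf{1}_{B'_\sigma}\big]\le2^{c+\gamma}(1+Nt).
\]
The right side is $O(t^{N-1-\epsilon})$, which is a contradiction for large $t$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:as}}\label{app:as}
\emph{Part 1.} By Lemma~\ref{lem:sound}, $X<\infty$ almost surely. Hence $p_{i,t}(\theta^*)$ and $b^a_{i,t}(\theta^*)$ stay bounded away from $0$.

Fix $\theta\ne\theta^*$ and a path as in the condition. By \eqref{eq:var} and Chebyshev's inequality, a sum of log-likelihood ratios whose mean diverges tends to infinity in probability. Its running maximum then tends to infinity almost surely. Thus the source agent makes infinitely many direct draws, and every link of the path carries infinitely many draws.

Suppose that an agent makes infinitely many draws from subspaces whose dimensions tend to infinity. If its own dimension stayed bounded, all but finitely many of these draws would enlarge its span with conditional probability at least $1/2$. By the conditional Borel--Cantelli lemma, infinitely many would do so almost surely, which is a contradiction. Since $\dim V_t\to\infty$, induction along the path gives $\dim U_{i,t}(\theta)\to\infty$. Hence $p_{i,t}(\theta)\to0$ for every false $\theta$, and $b^a_{i,t}(\theta^*)\to1$.

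\emph{Part 2.} Let the condition fail for $\theta$. Let $A$ be the set of agents that reach $i$ by persistent links within $G$, including $i$. It contains no source agent for $\theta$, and no persistent link enters it from $G\setminus A$. Construct $Q$ as in the proof of Theorem~\ref{thm:converse}, over the infinite horizon, with $T_k=\infty$ on $A$ and $T_k=1$ elsewhere. This is a static attack under $\theta$. The KL divergence of $P$ from $Q$ is
\[
\sum_{k\in A}\sum_s\Big(D_{k,s}+\sum_{j\in G\setminus A}D^j_{k,s}\Big)<\infty,
\]
so $P$ is absolutely continuous with respect to $Q$. The event $b^a_{i,t}(\theta)\to0$ has $Q$-probability zero by assumption. It therefore has $P$-probability zero, and it contains the event $b^a_{i,t}(\theta^*)\to1$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
Let $\mathcal{H}$ be a graph on $N$ vertices with nonadjacent terminals $a$ and $z$. Let $\kappa$ be the least number of nonterminal vertices that meet every $a$--$z$ path with at most five edges. Computing $\kappa$ is NP-hard \cite{baier}. We may assume $\kappa\ge1$.

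The agents are the vertices. Every informative observation is a bit that is correct with probability $2/3$, so its log-likelihood ratio is $\pm1$ with mean $1/3$. For an integer $w$, the schedule has three phases.
\begin{enumerate}
\item For $Nw$ steps, $z$ hears and senses $a$. During the first $w$ of them, it also hears and senses every nonterminal.
\item For $Nw$ steps, there are no links and $a$ makes informative direct observations.
\item For five steps, the links of $\mathcal{H}$ are active.
\end{enumerate}
All other observations are uninformative. Let $t=2Nw+5$. We take $w$ to be a sufficiently large polynomial in $N$. When all agents are good, each of the $N$ log-likelihood sums is then within $w/(100N)$ of its mean, simultaneously with probability at least $0.99$. Call this the typical event.

\emph{A competitor.} Put $x:=\kappa w/3-w/100$. If the direct sum of $a$ against $\theta$ is below $x$, then $a$ starts an alarm, which all agents forward during phase 3. Agent $z$ outputs $p'_{z,t}(\theta)=2^{-x}$ if it hears no alarm, its identity sum for $a$ is at least $x$, and every other identity sum is at least $x/\kappa$. All other outputs are $1$.

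Suppose that $\theta$ is true and the attack is static. If $a$ is bad, or at least $\kappa$ nonterminals are bad, Markov's inequality shows that the identity checks pass with probability at most $2^{-x}$. Otherwise some path with at most five edges is entirely good. The alarm is then absent with probability at most $2^{-x}$. So the competitor is statically valid. On the typical event it outputs $2^{-x}$.

\emph{An upper bound.} Take any statically valid algorithm, and let $B$ be a set of $\kappa$ vertices as in the definition of $\kappa$. Suppose that $\theta$ is true and $B$ is bad. The adversary draws counterfeit direct observations for $a$ under $\theta^*$. It simulates the execution in which all agents follow the algorithm with these observations, and with all other observations and coins unchanged. The agents of $B$ send their simulated messages.

By induction, after $s$ steps of phase 3, every good agent at distance greater than $s$ from $a$ in $\mathcal{H}-B$ has the same state as in the simulation. This includes $z$ at the last step. The all-good execution under $\theta^*$ has likelihood ratio $2^{S_B}$ with respect to the simulated one, where $S_B$ is the total of the identity sums for $B$. The argument for \eqref{eq:single} now gives $-\log p_{z,t}(\theta)\le S_B+O(\log t)$ with probability at least $0.99$. On the typical event, $S_B\le\kappa w/3+w/100$.

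Hence an algorithm with the three properties, run with all agents good, satisfies
\[
\big|{-\log p_{z,t}(\theta)}-\kappa w/3\big|\le w/100+N^{O(1)}\log(t+1)<w/6
\]
with probability at least $2/3$. Simulating it and rounding computes $\kappa$ in randomized polynomial time. \hfill$\square$

\end{document}
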